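\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\Ya}{\mathbb Y_{\mathrm a}}
\newcommand{\cf}{c_{\mathrm f}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\step}[1]{\smallskip\noindent\textit{Step #1:}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\done}{\hfill$\square$}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mg}{mg}

\title{Offset-free output-feedback MPC in velocity form for a class of RNNs,
without a small-mismatch assumption}
\author{Claude}
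\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study constrained set-point tracking for square, possibly unstable plants described by recurrent neural networks (RNNs). The velocity form predictive controller of Ravasio, Abdulaziz, Farina and Ballarino is guaranteed to converge when the model is exact and the state is measured. We remove both requirements. The weights may range over a known compact set, the activation functions are known only through slope and curvature bounds, and constant disturbances of any size may enter every equation. The linearisations obtained by freezing the slopes must be stabilisable, detectable and free of zeros at one, which is shown to be necessary. Suppose that the plant is known to start close to a strictly admissible steady state, connected to the set-point through such steady states. Then the proposed output-feedback scheme respects hard input and output constraints and, without noise, converges exponentially. Under noise with a sufficiently small known bound, and given a connecting path, the constraints still hold and the asymptotic error is proportional to the bound. No disturbance model or persistent excitation is used. The guarantees under large mismatch are obtained by moving slowly, and the constants are conservative.
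\end{abstract}

\noindent\textbf{Keywords:} nonlinear model predictive control; recurrent neural networks; velocity form; offset-free tracking; output feedback

\section{Introduction}
Recurrent neural networks (RNNs) are now common prediction models in nonlinear model predictive control (NMPC). Since an identified model is never exact, the controller is expected to be offset-free, that is, to reach a constant set-point despite modelling errors and constant disturbances. The usual tools are a disturbance model~\cite{morari12} and the velocity form~\cite{betti}, in which the dynamics are written for the increments.

Ravasio, Abdulaziz, Farina and Ballarino~\cite{source} developed the velocity form for deep RNNs with the structure of~\cite{revay}. Their main result~\cite[Theorem~2]{source} gives recursive feasibility, constraint satisfaction and asymptotic tracking. It needs an exact model, a measured state, a solution of a matrix inequality, and a terminal set computed for the given set-point. Two challenges therefore remain: proving convergence when the plant differs from the model, and doing so from output measurements.

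On the first challenge, many results establish zero offset after assuming that the closed loop converges, see, e.g.,~\cite{morari12,schimperna}. Kuntz and Rawlings~\cite{kuntz} removed this assumption for sufficiently small mismatch, given a robustly stable estimator. Br\"andle and Allg\"ower~\cite{braendle} treat disturbed linear systems with known matrices. For large uncertainty, the closest result we know is the adaptive NMPC of K\"ohler~\cite{koehler}. It uses state measurements, a linear parametrisation, soft state constraints and a convex set of steady-state outputs. It allows arbitrarily large uncertainty for open-loop stable plants, and small uncertainty otherwise. Berberich et al.~\cite{berberich} move an unknown nonlinear plant along its steady states using input--output data. They obtain practical convergence under input constraints, assuming that the closed-loop data are persistently exciting.

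On the second challenge, \cite{source} designs an observer around an output disturbance model, separately from the controller. Estimating the velocity state directly, without such a model, is left there as future work.

This paper treats the two challenges together. Its starting point is that, during a slow transient, the velocity form of the true plant is close to one unknown linear system, however large the mismatch is. The contributions are the following.

\emph{(i)} We give an auxiliary control law built on a bank of observers of the velocity state, with explicit transient bounds that do not depend on the number of observers (Theorem~\ref{th:aux}).

\emph{(ii)} We derive an NMPC scheme with hard constraints for square plants in any compact family whose frozen linearisations are stabilisable, detectable and have no zero at one. From a start near rest, and along a path of strictly admissible steady states, it tracks exactly and exponentially without noise, and up to a proportional error under small noise (Theorem~\ref{th:main}). Without noise, the path need not be known (Corollary~\ref{cor:search}). For an exact model, the initial conditions covered by~\cite{source} are recovered, possibly with a longer horizon (Corollary~\ref{cor:exact}).

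\emph{(iii)} We show that the condition on the linearisations is necessary for this class (Proposition~\ref{prop:nec}). We also exhibit a network satisfying it on which every smooth, nominally stabilising controller with integral action fails for some constant disturbance (Proposition~\ref{prop:ex}).

Several ingredients are borrowed. Switching among linear controllers after a failed test goes back to~\cite{fu,morse}, and we count switches by the determinant argument used for the eluder dimension~\cite{russo}. The variable horizon with a local law comes from~\cite{michalska}, the stored backup plan is as in~\cite{wabersich}, and the moving reference follows MPC for tracking and reference governors~\cite{limon,garone}. Slow motion near the steady states is also the mechanism in~\cite{berberich}. To our knowledge, what is new is the resulting guarantee, which combines large mismatch, unstable nonlinear dynamics, output feedback and hard constraints. Unlike~\cite{koehler}, it does not cover large noise or drifting parameters, nor distant initial states under large uncertainty.

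Section~\ref{sec:problem} states the problem. Sections~\ref{sec:aux} and~\ref{sec:mpc} develop the auxiliary law and the NMPC scheme. Section~\ref{sec:case} contains the example and Section~\ref{sec:concl} concludes. All proofs are collected in the Appendix.

\smallskip\noindent\textbf{Notation.}
We write $\norm\cdot$ for the Euclidean norm and the induced matrix norm, $\norm v_Q^2=v^\top Qv$, and $\Delta v(k)=v(k)-v(k-1)$. Stacked column vectors are written $(v,v')$. For a diagonal $\Lambda$ with $0\preceq\Lambda\preceq I$, the set $\mathbb D_\Lambda$ consists of the diagonal matrices $\Theta$ with $\Lambda\preceq\Theta\preceq I$.

\section{Problem statement}\label{sec:problem}
\subsection{Plant model and control goals}
For $k\ge-1$ the plant is
\begin{equation}\label{eq:plant}
\begin{cases}
x(k+1)=Ax(k)+Bu(k)+B_ss(k)+w+e_x(k)\\
s(k)=\sigma\big(\tilde Ax(k)+\tilde Bu(k)+\tilde B_ss(k)+b\big)\\
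y(k)=Cx(k)+d,
\end{cases}
\end{equation}
where $x\in\R^n$, $u,y\in\R^m$, $s\in\R^\nu$, and $\sigma$ acts componentwise. The controller measures $y(k)+e_y(k)$ and, optionally, $y_{\mathrm m}(k)=C_{\mathrm m}x(k)+d_{\mathrm m}+e_{\mathrm m}(k)$. The matrices $C$ and $C_{\mathrm m}$ are known, with $\norm{C_{\mathrm m}}\le1$. Pure output feedback corresponds to an empty $C_{\mathrm m}$, and state feedback to $C_{\mathrm m}=I$.

The vectors $w,b,d,d_{\mathrm m}$ are unknown constant disturbances. An input disturbance, for instance, contributes to both $w$ and $b$. The noise obeys
\[
\norm{e_x(k)},\ \norm{Ce_x(k)},\ \norm{e_y(k)},\ \norm{e_{\mathrm m}(k)}\le\varepsilon/4
\]
for a known $\varepsilon\ge0$. A \emph{scenario} is a choice of the weights $(A,B,B_s,\tilde A,\tilde B,\tilde B_s)$, the activations, the disturbances, the noise sequences and $x(-1)$. We put $z=(x,u)$.

The goal is to steer $y$ to $\bar y\in\mathbb Y$ while keeping $u(k)\in\mathbb U$ and $y(k)\in\mathbb Y$ for $k\ge0$. The sets $\mathbb U,\mathbb Y$ are polytopes and $u(-1)\in\mathbb U$ is known. The constraint margin is
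\[
\mg(u,y)=\min\{\dist(u,\R^m\setminus\mathbb U),\ \dist(y,\R^m\setminus\mathbb Y)\}.
\]

\begin{ass}\label{ass:basic}
The true scenario belongs to a known set $\cS$. In each scenario of $\cS$, system~\eqref{eq:plant} defines a recursion $x(k+1)=f(z(k))+e_x(k)$ with $f$ continuously differentiable.
\end{ass}
The setting of~\cite[Theorem~2]{source} is that of a single noise-free scenario.

\subsection{The velocity form}
Given a reference $r\in\R^m$, let $\xi(k)=(\Delta x(k),y(k)-r)$. The \emph{velocity model} of a pair $(\bar A,\bar B)$ is
\[
\cA=\begin{bmatrix}\bar A&0\\C\bar A&I\end{bmatrix},\qquad
\cB=\begin{bmatrix}\bar B\\C\bar B\end{bmatrix},\qquad
E=\diag(C_{\mathrm m},I).
\]
Denote by $(\cA(z),\cB(z))$ the velocity model of the Jacobian $Df(z)$, and by $(\cA_k,\cB_k)$ its average over the segment from $z(k-1)$ to $z(k)$. Differencing~\eqref{eq:plant} gives the exact relations
\begin{equation}\label{eq:vel}
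\xi(k+1)=\cA_k\xi(k)+\cB_k\Delta u(k)+e_1(k),\qquad \zeta(k)=E\xi(k)+e_2(k).
\end{equation}
Here $\zeta=(\Delta y_{\mathrm m},y+e_y-r)$ is measured, and $e_1=(\Delta e_x,C\Delta e_x)$ and $e_2=(\Delta e_{\mathrm m},e_y)$ have norm at most $\varepsilon$. The constant disturbances no longer appear additively. They still shift the arguments of the activations, so $(\cA_k,\cB_k)$ is unknown even when the weights are known.

\subsection{Regularity condition}
We call $(\bar A,\bar B)$ \emph{regular} if it is stabilisable, $\bar A$ is detectable from $(Cx,C_{\mathrm m}x)$, and
\[
M=\begin{bmatrix}I-\bar A&-\bar B\\C&0\end{bmatrix}
\]
is nonsingular.

\begin{lemma}\label{lem:pbh}
A pair is regular if and only if $(\cA,\cB)$ is stabilisable and $(\cA,E)$ is detectable.
\end{lemma}

Freezing the slopes of $\sigma$ at a diagonal matrix $\Theta$ gives the pair
\[
[A_\Theta\ \ B_\Theta]=[A\ \ B]+B_s(I-\Theta\tilde B_s)^{-1}\Theta\,[\tilde A\ \ \tilde B].
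\]
The next assumption is used only where stated.

\begin{ass}\label{ass:unif}
In all scenarios, the weights lie in a known compact set $\mathcal W$, the diagonal Jacobian $\sigma'$ takes values in $\mathbb D_\Lambda$, and $\sigma'$ has a known Lipschitz constant. For all weights in $\mathcal W$ and all $\Theta\in\mathbb D_\Lambda$, the matrix $I-\Theta\tilde B_s$ is nonsingular and $(A_\Theta,B_\Theta)$ is regular.
\end{ass}
The two rank conditions are those of~\cite[Assumption~4]{source}, imposed on a closed box. Stabilisability and detectability are required for each $\Theta$ separately, with no common gain or Lyapunov function. The disturbances are unrestricted, and $\mathcal W$ need not be small. Regularity cannot be dispensed with, even at a single $\Theta$.

\begin{proposition}\label{prop:nec}
Let $I-\Theta\tilde B_s$ be nonsingular and $(A_\Theta,B_\Theta)$ not regular. Take $\sigma(v)=\Theta v$, $\varepsilon=0$ and any $\delta>0$. Even without constraints, no causal controller achieves $\xi(k)\to0$ for all disturbances and initial states with $\norm{\xi(0)}\le\delta$.
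\end{proposition}

\subsection{Relationship between velocity states and steady states}
With $\Xi(z)=(f(z)-x,\,Cf(z)+d)$, we have
\begin{equation}\label{eq:Xi}
\norm{\xi(k)-\Xi(z(k-1))+(0,r)}\le\varepsilon/2 .
\end{equation}
The following lemma includes a uniform version of~\cite[Proposition~1]{source}.

\begin{lemma}\label{lem:unif}
Under Assumption~\ref{ass:unif}, $f$ is well defined and continuously differentiable, and each $Df(z)$ is a frozen pair with $\Theta\in\mathbb D_\Lambda$. There are $c_J,c_\Xi>0$, common to all scenarios, such that $[\cA(z)\ \cB(z)]$ is $c_J$-Lipschitz and $\Xi$ is a bijection with $c_\Xi$-Lipschitz inverse.
\end{lemma}
Each output $y$ then has a unique steady state $\bar z(y)=(\bar x(y),\bar u(y))=\Xi^{-1}(0,y)$. For the true plant, the strictly admissible outputs form the open set
\[
\Ya=\{y:\mg(\bar u(y),y)>0\}.
\]
The controller knows neither $\bar z$ nor $\Ya$.

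\section{Observer and control design}\label{sec:aux}
\subsection{Velocity form observers}
A \emph{bank} is a set $\cM$ of velocity models $\mu=(\cA_\mu,\cB_\mu)$ with gains $K_\mu,L_\mu$ such that, for some $c\ge1$ and $\lambda\in(0,1)$,
\begin{equation}\label{eq:bank}
\norm{\cB_\mu},\norm{K_\mu},\norm{L_\mu}\le c,\qquad
\norm{(\cA_\mu+\cB_\mu K_\mu)^i},\ \norm{(\cA_\mu-L_\mu E)^i}\le c\lambda^i
\end{equation}
for all $\mu\in\cM$ and $i\ge0$. Every compact set of regular pairs yields a bank. Indeed, by Lemma~\ref{lem:pbh}, each model has gains that make the two matrices contractions in suitable norms. The same gains and norms work on a neighbourhood, and finitely many neighbourhoods cover the set.

Counting time from the instant at which the law is started, the observer and the innovation of model $\mu$ are
\begin{equation}\label{eq:obs}
\begin{aligned}
\hat\xi_\mu(k+1)&=\cA_\mu\hat\xi_\mu(k)+\cB_\mu\Delta u(k)+L_\mu\iota_\mu(k),\qquad \hat\xi_\mu(0)=0,\\
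\iota_\mu(k)&=\zeta(k)-E\hat\xi_\mu(k).
\end{aligned}
\end{equation}

\subsection{Design procedure and switching control law}
Fix $\rho\in(\lambda,1)$, let $n_{\mathrm c}=m+\dim\zeta$, and set
\[
h=\frac{c^2}{\rho-\lambda},\qquad \kappa=\frac1{4ch},\qquad \Gamma=8c^2h,\qquad \omega=2^{10}c^2h^4 .
\]
Choose an integer $D\ge1$ with
\begin{equation}\label{eq:D}
2^{D+1}>\prod_{i\ge0}\big(1+(D+1)\,\omega\,(\lambda/\rho)^i\big)^{n_{\mathrm c}} .
\end{equation}
Such an integer exists. With $X=(D+1)\omega$, at most $1+\log X/\log(\rho/\lambda)$ of the terms $X(\lambda/\rho)^i$ exceed one, and the others sum to at most $1/(1-\lambda/\rho)$. The logarithm of the product therefore grows at most like $\log^2D$. Finally, set
\[
\kappa_0=\frac{\kappa}{6\sqrt D},\qquad \eta=\frac{\kappa_0}{8h^2},\qquad \Gamma_0=\frac{8h}{\kappa_0},\qquad \Pi=4h\,\Gamma^D\Gamma_0 .
\]
The \emph{auxiliary law with radius} $\delta\ge\varepsilon$ starts from an arbitrary active model $\mu\in\cM$ and performs three steps at each time $k\ge0$.

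\step1 Set $\tilde\beta(0)=\Gamma_0\delta$ or, for $k\ge1$, $\tilde\beta(k)=\max\{\rho\beta(k-1),\Gamma_0\varepsilon\}$.

\step2 If $\norm{\iota_\mu(k)}\le\kappa\tilde\beta(k)$, keep $\mu$ and set $\beta(k)=\tilde\beta(k)$. Otherwise \emph{switch}: set $\beta(k)=\Gamma\tilde\beta(k)$ and replace $\mu$ by any model satisfying
\begin{equation}\label{eq:cons}
\norm{\iota_\mu(i)}\le\kappa_0\tilde\beta(i),\qquad i=0,\dots,k .
\end{equation}

\step3 Apply $\Delta u(k)=K_\mu\hat\xi_\mu(k)$.

\begin{theorem}\label{th:aux}
Consider~\eqref{eq:vel} with $\norm{\xi(0)}\le\delta$ and $\delta\ge\varepsilon$. Let $T\ge0$, and suppose that some model $*\in\cM$ satisfies $\norm{[\cA_k-\cA_*\ \ \cB_k-\cB_*]}\le\eta$ for $0\le k<T$. Then, up to time $T$, the auxiliary law is well defined, switches at most $D$ times, and gives
\begin{equation}\label{eq:decay}
\norm{\xi(k)}+\norm{\Delta u(k)}\le\Pi\max\{\rho^k\delta,\varepsilon\}.
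\end{equation}
\end{theorem}
The law need not identify the model $*$. Any model that keeps predicting well is sufficient, so no excitation is required.

Under Assumption~\ref{ass:unif} we always proceed as follows. The constants are computed for the compact set of all frozen velocity models, and $\cM$ is an $\eta/2$-dense subset of it, which may be finite.

\section{MPC control design}\label{sec:mpc}
\subsection{Velocity form NMPC design}
Let $r:[0,1]\to\mathbb Y$ be a path with $r(1)=\bar y$ and Lipschitz constant $c_r>0$, for example the segment from the initial output to $\bar y$. Choose $N\ge0$, $Q,R\succ0$, $\gamma>0$ and $\alpha\in[\rho^2,1)$. The stage cost is $l(k)=\norm{\xi(k)}_Q^2+\norm{\Delta u(k)}_R^2$. Let $\cS_k\subseteq\cS$ consist of the scenarios that reproduce the measurements up to time $k$.

The finite-horizon optimal control problem (FHOCP) has as variables a horizon $H\in\{0,\dots,N\}$, the moves $\Delta u(k),\dots,\Delta u(k+H-1)$, the progress $\tau\in[\tau(k-1),1]$, a radius $\delta\ge\varepsilon$ and a cost bound $W$. We set $\tau(-1)=0$. With $\xi$ referred to $r(\tau)$, the problem is
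\begin{subequations}\label{eq:ocp}
\begin{align}
\min\ &\Phi=W+\gamma(1-\tau)\quad\text{subject to, in every scenario of }\cS_k:\notag\\
&u(k+j)\in\mathbb U,\quad y(k+j)\in\mathbb Y,\qquad 0\le j<H,\label{eq:ocp1}\\
&\sum_{j=0}^{H-1}\alpha^{-j}l(k+j)+\alpha^{-H}\cf\,\delta^2\le W,\label{eq:ocp2}\\
&\text{conditions~\eqref{eq:term} below hold with }t=k+H,\ r=r(\tau).
\end{align}
\end{subequations}
A feasible point defines a \emph{plan}: apply its $H$ moves, then start the auxiliary law with reference $r(\tau)$ and radius $\delta$.

\subsection{Terminal ingredients}
Let $\underline q$ and $\bar q$ be the smallest and largest eigenvalues of $\diag(Q,R)$, and define
\[
\cf=\bar q\,\Pi^2,\qquad \Omega=18h\Pi,\qquad \bar\varepsilon=\varepsilon\sqrt{\cf/\underline q}\ \ge\varepsilon .
\]
The terminal conditions are
\begin{subequations}\label{eq:term}
\begin{align}
&\norm{\xi(t)}\le\delta,\qquad \Omega\delta\le\mg(u(t-1),r),\label{eq:term1}\\
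&\exists\mu\in\cM:\quad \norm{[\cA(z)-\cA_\mu\ \ \cB(z)-\cB_\mu]}\le\eta\quad\text{whenever }\norm{z-z(t-1)}\le\Omega\delta.\label{eq:term2}
\end{align}
\end{subequations}
The model in~\eqref{eq:term2} may depend on the scenario.

\begin{lemma}\label{lem:term}
Let $u(t-1)\in\mathbb U$, $r\in\mathbb Y$, $\delta\ge\varepsilon$, and let~\eqref{eq:term} hold. If the auxiliary law is started at time $t$, then for all $k\ge t$
\[
\norm{\xi(k)}+\norm{\Delta u(k)}\le\Pi\max\{\rho^{k-t}\delta,\varepsilon\},\qquad \norm{z(k)-z(t-1)}\le\Omega\delta/2,
\]
and $(u(k),y(k))\in\mathbb U\times\mathbb Y$.
\end{lemma}

Under Assumption~\ref{ass:unif}, Lemma~\ref{lem:unif} shows that~\eqref{eq:term2} holds as soon as
\[
\delta\le\bar\delta\coloneqq\frac{\eta}{2c_J\Omega}.
\]
Hence, for every $N\ge0$, the FHOCP is feasible at $k=0$ with $H=0$ and $\tau=0$ if, for some $\delta$,
\begin{equation}\label{eq:start}
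\varepsilon\le\delta\le\min\{\bar\delta,\ \mg(u(-1),r(0))/\Omega\},\qquad
\norm{(\Delta x(0),y(0)-r(0))}\le\delta\ \text{ on }\cS_0 .
\end{equation}
This says that the plant is known to be nearly at rest. The size of the disturbances plays no role.

At later times there are explicit candidates. For $k\ge1$ put
\[
\delta_k=\max\Big\{\sqrt{\alpha W(k-1)/\underline q},\ \bar\varepsilon\Big\}.
\]
A \emph{restart} is a choice $H=0$, $\tau\in[\tau(k-1),1]$, $W=\cf\delta^2$ with
\begin{equation}\label{eq:restart}
\delta=\delta_k+c_r(\tau-\tau(k-1))\le\min\{\bar\delta,\ \mg(u(k-1),r(\tau))/\Omega\}.
\end{equation}
The \emph{stored plan} is the continuation of the plan used at time $k-1$, with the values $\tau=\tau(k-1)$ and $W=\alpha W(k-1)$.

\smallskip\noindent\textbf{Control algorithm.}
At $k=0$, select a feasible point of~\eqref{eq:ocp}. At $k\ge1$, select the stored plan or a feasible point of~\eqref{eq:ocp}. Its cost $\Phi$ must not exceed that of the stored plan nor, under Assumption~\ref{ass:unif}, that of any restart. Denote the selected values by $\tau(k),W(k),\Phi(k)$, and apply the current move of the selected plan.

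\smallskip
Global optimality is thus not required. Under Assumption~\ref{ass:unif} one may use only the stored plan and the restarts. The sets $\cS_k$ are then never computed, and the controller consists of finitely many linear observers and a scalar search. Longer horizons allow whatever is known about the plant to be used for faster motion.

\subsection{Main result}
\begin{theorem}\label{th:main}
Let Assumption~\ref{ass:basic} hold and let the FHOCP be feasible at $k=0$. Under Assumption~\ref{ass:unif}, condition~\eqref{eq:start} suffices for this.
\begin{enumerate}
\item[(i)] The algorithm is well defined and $(u(k),y(k))\in\mathbb U\times\mathbb Y$ for all $k\ge0$. The progress $\tau(k)$ has a limit $\tau_\infty$, and $\limsup_k\norm{y(k)-r(\tau_\infty)}\le\bar\varepsilon$. If $\tau(k_0)=1$, then
\[
\norm{y(k)-\bar y}\le\max\Big\{\sqrt{\alpha^{k-k_0}W(k_0)/\underline q},\ \bar\varepsilon\Big\},\qquad k\ge k_0 .
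\]
\item[(ii)] Let Assumption~\ref{ass:unif} hold and $\varepsilon=0$. Then $z(k)\to\bar z(r(\tau_\infty))$. If $r(\tau_\infty)\in\Ya$, then $\tau_\infty=1$ and the convergence is exponential. In particular, $y(k)\to\bar y$ whenever $r(\tau)\in\Ya$ for all $\tau<1$, exponentially if also $\bar y\in\Ya$.
\item[(iii)] Let Assumption~\ref{ass:unif} hold and let $\varepsilon>0$ be so small that
\[
2\bar\varepsilon\le\bar\delta,\qquad 4\cf c_r\bar\varepsilon<\gamma,\qquad
(2\Omega+2c_\Xi+1)\bar\varepsilon\le\min_{\tau\in[0,1]}\mg\big(\bar u(r(\tau)),r(\tau)\big).
\]
Then $\limsup_k\norm{y(k)-\bar y}\le2\bar\varepsilon$.
\end{enumerate}
\end{theorem}

In case (ii), the plant can stop short of $\bar y$ only at a steady state with an active constraint. The set-point may also be changed during operation. It suffices to take a new path starting at the current reference, reset $\tau$ to zero and keep the stored plan. The proof of the theorem applies from that instant onwards.

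The first corollary concerns the exact model and does not use Assumption~\ref{ass:unif}.

\begin{corollary}\label{cor:exact}
Let Assumption~\ref{ass:basic} hold with a single scenario and $\varepsilon=0$. Suppose that some input sequence satisfies the constraints and drives $z(k)$ to a steady state with output $\bar y$, positive margin and regular Jacobian. Include the velocity model of this Jacobian in $\cM$. Then, for all large $N$, the FHOCP at $k=0$ has a feasible point with $\tau=1$. Started from it, the algorithm satisfies the constraints and $y(k)\to\bar y$ exponentially.
\end{corollary}
This covers the setting of~\cite[Theorem~2]{source}, where $C_{\mathrm m}=I$. There the constraints hold on a neighbourhood of $\xi=0$, which gives a positive margin. The rank assumption and the matrix inequality make the Jacobian regular, and the closed loop supplies the input sequence. Our horizon may be longer than the one used there.

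If $\Ya$ is convex and contains $r(0)$ and $\bar y$, the straight path meets the conditions of (ii). Without convexity, the controller can find a path safely on its own.

\begin{corollary}\label{cor:search}
Let Assumptions~\ref{ass:basic} and~\ref{ass:unif} hold, let $\varepsilon=0$, and let~\eqref{eq:start} hold with $r(0)=y_0\in\Ya$. There is a causal rule for changing the path with the following property. Whenever $\bar y$ lies in the connected component of $\Ya$ containing $y_0$, the path is changed finitely often, the constraints always hold, and $y(k)\to\bar y$ exponentially.
\end{corollary}
No bound on the duration of this search is claimed.

\section{Case study}\label{sec:case}
We give an analytic example in which the smallness of the mismatch is essential for smooth controllers. Let $n=m=2$ and $\nu=6$. Put $a^0=u$ and, for $i=1,\dots,6$,
\begin{equation}\label{eq:ex}
s_i=\tanh(a^{i-1}_{j'}+b_i),\qquad a^i_j=a^{i-1}_j+3s_i-\tfrac32a^{i-1}_{j'},\qquad a^i_{j'}=a^{i-1}_{j'},
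\end{equation}
where $(j,j')=(2,1)$ for $i\in\{2,5\}$ and $(j,j')=(1,2)$ otherwise. The plant is $x(k+1)=a^6(k)+w$, $y=x$.

This is a network~\eqref{eq:plant} with strictly lower triangular $\tilde B_s$. We have $A_\Theta=0$, and $B_\Theta$ is a product of six shears with off-diagonal entries $3\theta_i-\frac32$. Thus $\det B_\Theta=1$, and Assumption~\ref{ass:unif} holds with $\Lambda=0$. Theorem~\ref{th:main} applies with one design for all $w$ and $b$.

\begin{proposition}\label{prop:ex}
Consider a controller $\chi(k+1)=g(\chi(k),y(k))$, $u(k)=g_u(\chi(k),y(k))$, continuously differentiable near an equilibrium with $y=u=0$. Suppose that it has integral action, meaning that $\partial g/\partial\chi$ has the eigenvalue $1$ there. If its closed loop with~\eqref{eq:ex} has a Schur stable Jacobian for $(w,b)=0$, then there is $(w,b)$ for which the same point is an unstable equilibrium.
\end{proposition}
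A law $\Delta u(k)=F(\xi(k),x(k-1),u(k-1))$ with $F(0,\cdot,\cdot)=0$ has integral action. The proposition therefore applies to the NMPC of~\cite{source}, for any tuning that makes it continuously differentiable and nominally exponentially stabilising at the set-point. For linear plants, related obstructions due to an uncertain steady-state gain are classical~\cite{morari85}.

\section{Conclusions}\label{sec:concl}
For square RNN plants whose frozen linearisations form a compact regular family, the velocity form supports constrained tracking by output feedback with no smallness condition on the mismatch. The plant must be known to start near rest, and the set-point must be connected to it through strictly admissible steady states. Tracking is exact without noise, and accurate to the order of the noise bound when that bound is small and a connecting path is given.

The constant $\Pi$ is exponential in $D$, so the certified reference steps and noise levels can be very small. Exponential transients are in general unavoidable for unknown linear systems~\cite{chen}, but we do not claim that our constants are sharp, and the scheme has not been tested numerically. Less conservative bounds and drifting disturbances are natural next steps.

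\appendix
\section{Proof of the main results}

\pf{Lemma~\ref{lem:pbh}}
We use the Hautus test at an eigenvalue $\ell$ with $|\ell|\ge1$. For a row vector $[p_1\ p_2]$, put $p=p_1+p_2C$. It is a left eigenvector of $\cA$ annihilating $\cB$ exactly when it is nonzero and
\[
p\bar A=\ell p_1,\qquad p_2=\ell p_2,\qquad p\bar B=0 .
\]
For $\ell\ne1$ this describes an uncontrollable mode of $(\bar A,\bar B)$. For $\ell=1$ it reads $[p\ \ {-p_2}]M=0$, which includes the case of an uncontrollable mode of $(\bar A,\bar B)$ at $1$. Similarly, $(v_1,v_2)\ne0$ is an eigenvector of $\cA$ in $\ker E$ exactly when $v_2=0$, $\bar Av_1=\ell v_1$, $C_{\mathrm m}v_1=0$ and $Cv_1=0$. \done

\pf{Proposition~\ref{prop:nec}}
The plant is affine, so its velocity model is constant. Take $x(-1)=0$ and $b=0$. Every value of $\xi(0)$ is obtained by a choice of $w$ and $d$. If $(\cA,\cB)$ is not stabilisable, some nonzero row $p$ satisfies $p\xi(k)=\ell^kp\xi(0)$ with $|\ell|\ge1$, whatever the input. The claim follows.

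Otherwise, by Lemma~\ref{lem:pbh} and its proof, there is a real $v$ with $\norm v\le\delta$, unobservable from $(Cx,C_{\mathrm m}x)$, such that $A_\Theta^kv\not\to0$. Take $d=r$, $d_{\mathrm m}=0$ and the two values of $w$ giving $x(0)=0$ and $x(0)=v$. Under equal inputs the states differ by $\sum_{i=0}^kA_\Theta^iv$, which is unobservable. The controller therefore applies equal inputs in the two scenarios. Their increments $\Delta x(k)$ differ by $A_\Theta^kv$, so they cannot both tend to zero. \done

\pf{Lemma~\ref{lem:unif}}
A continuously differentiable map $F:\R^j\to\R^j$ with $\norm{F(a)-F(a')}\ge c'\norm{a-a'}$, $c'>0$, is a diffeomorphism. Indeed it is injective, its Jacobian is nonsingular, and its image is open and closed.

By the mean value theorem, $\sigma(v)-\sigma(v')=\Theta(v-v')$ for some $\Theta\in\mathbb D_\Lambda$. By compactness, $(I-\Theta\tilde B_s)^{-1}$ is uniformly bounded. Hence $s\mapsto s-\sigma(v_0+\tilde B_ss)$ is a diffeomorphism for each $v_0$. The implicit function theorem shows that $f$ is continuously differentiable and that $Df(z)$ is the frozen pair at $\Theta=\sigma'(v)$, where $v$ is the argument of $\sigma$.

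For two points $z,z'$ and the corresponding secant matrix $\Theta$,
\[
s-s'=(I-\Theta\tilde B_s)^{-1}\Theta[\tilde A\ \ \tilde B](z-z'),\qquad
\Xi(z)-\Xi(z')=\begin{bmatrix}-I&0\\-C&I\end{bmatrix}M_\Theta(z-z'),
\]
where $M_\Theta$ is the matrix $M$ of $(A_\Theta,B_\Theta)$. By the first identity, $v$ is uniformly Lipschitz in $z$. Since $\sigma'$ is Lipschitz and the frozen pair is uniformly Lipschitz in $\Theta$, we obtain $c_J$. The second identity and the uniform boundedness of $M_\Theta^{-1}$ give the statement on $\Xi$. \done

\pf{Theorem~\ref{th:aux}}
If $\delta=0$, all signals vanish. Let $\delta>0$. By construction,
\begin{equation}\label{eq:env}
\tilde\beta(k)\ge\Gamma_0\max\{\rho^k\delta,\varepsilon\},\qquad
\beta(i)\le\rho^{i-k}\tilde\beta(k)\ \ (i<k),\qquad
\sum_{i<k}\lambda^{k-1-i}\beta(i)\le\frac{\tilde\beta(k)}{\rho-\lambda}.
\end{equation}
Steps 1 and 2 prove by induction that the law is defined and that
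\begin{equation}\label{eq:ind}
\norm{\zeta(i)}\le\beta(i),\qquad\norm{\Delta u(i)}\le\beta(i),\qquad\norm{\xi(i)}\le3h\beta(i).
\end{equation}
Step 3 counts the switches. Fix $k\le T$ and assume~\eqref{eq:ind} for $i<k$.

\smallskip\noindent\emph{1. The model $*$ is always eligible.}
For every $\mu$,
\begin{equation}\label{eq:conv}
\hat\xi_\mu(k)=\sum_{i<k}(\cA_\mu-L_\mu E)^{k-1-i}\big(\cB_\mu\Delta u(i)+L_\mu\zeta(i)\big),
\qquad\text{so}\quad\norm{\hat\xi_\mu(k)}\le2h\tilde\beta(k).
\end{equation}
The error $\tilde\xi=\xi-\hat\xi_*$ satisfies
\[
\tilde\xi(i+1)=(\cA_*-L_*E)\tilde\xi(i)+(\cA_i-\cA_*)\xi(i)+(\cB_i-\cB_*)\Delta u(i)+e_1(i)-L_*e_2(i).
\]
The forcing term has norm at most $4h\eta\beta(i)+2c\varepsilon$. Using~\eqref{eq:env} and $1\le c\le h$,
\[
\norm{\tilde\xi(k)}+\varepsilon\le c\lambda^k\delta+4h^2\eta\tilde\beta(k)+3h\varepsilon
\le\Big(\frac{4h}{\Gamma_0}+4h^2\eta\Big)\tilde\beta(k)=\kappa_0\tilde\beta(k).
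\]
Since $\iota_*=E\tilde\xi+e_2$ and the same bound holds at earlier times, $*$ satisfies~\eqref{eq:cons}. A switch can thus always be carried out. Moreover $\norm{\xi(k)}\le(2h+\kappa_0)\tilde\beta(k)\le3h\beta(k)$.

\smallskip\noindent\emph{2. The active observer.}
Let $\mu$ be the model used to compute $\Delta u(k)$. Let $t\le k$ be the last switching time, or $t=0$ if there is none. In both cases $\norm{\hat\xi_\mu(t)}\le2h\beta(t)/\Gamma$, and $\norm{\iota_\mu(i)}\le\kappa\beta(i)$ for $t\le i\le k$. For $t\le i<k$,
\[
\hat\xi_\mu(i+1)=(\cA_\mu+\cB_\mu K_\mu)\hat\xi_\mu(i)+L_\mu\iota_\mu(i).
\]
Hence, by~\eqref{eq:bank} and~\eqref{eq:env},
\[
\norm{\hat\xi_\mu(k)}\le\Big(\frac{2ch}\Gamma+h\kappa\Big)\beta(k)=\frac{\beta(k)}{2c}.
\]
It follows that $\norm{\Delta u(k)}\le\beta(k)/2$ and $\norm{\zeta(k)}\le\beta(k)/2+\kappa\beta(k)\le\beta(k)$. This closes the induction.

\smallskip\noindent\emph{3. The number of switches.}
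Suppose that switches occur at $k_1<\dots<k_{D+1}\le T$, and let $\mu_a$ be the model rejected at $k_a$. Put $\vartheta=\sqrt{\lambda/\rho}$. For $0\le i<T$, define the blocks of a column $\phi_a$ and of a block row $G_\mu$ by
\[
\phi_{a,i}=\frac{\vartheta^i\rho^{i+1}}{\tilde\beta(k_a)}\big(\Delta u(k_a-1-i),\ \zeta(k_a-1-i)\big),\qquad
G_{\mu,i}=\frac{E(\cA_\mu-L_\mu E)^i[\cB_\mu\ \ L_\mu]}{\vartheta^i\rho^{i+1}},
\]
with $\phi_{a,i}=0$ for $i\ge k_a$. By~\eqref{eq:conv}, $E\hat\xi_\mu(k_a)=\tilde\beta(k_a)G_\mu\phi_a$. By~\eqref{eq:env} and~\eqref{eq:ind}, each of the $n_{\mathrm c}$ entries of $\phi_{a,i}$ has modulus at most $\vartheta^i$. Also,
\[
\norm{G_\mu}^2\le\sum_{i\ge0}\frac{2c^4\vartheta^{2i}}{\rho^2}=\frac{2c^4}{\rho(\rho-\lambda)}\le2h^2 .
\]
The model $\mu_a$ fails the test at $k_a$. For $a\ge2$ it was selected at $k_{a-1}$, so it satisfies the inequality in~\eqref{eq:cons} at $k_1,\dots,k_{a-1}$. Comparing its innovations with those of $*$ gives
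\[
\norm{(G_{\mu_a}-G_*)\phi_a}\ge\kappa-\kappa_0\ge\kappa/2,\qquad
\norm{(G_{\mu_a}-G_*)\phi_{a'}}\le2\kappa_0\quad(a'<a).
\]
Let $p_a$ be the unit vector along $(G_{\mu_a}-G_*)\phi_a$. Set $g_a=(G_{\mu_a}-G_*)^\top p_a$ and $V_a=\omega^{-1}I+\sum_{a'<a}\phi_{a'}\phi_{a'}^\top$. For $a\le D+1$,
\[
g_a^\top\phi_a\ge\frac\kappa2,\qquad
g_a^\top V_ag_a\le\frac{8h^2}\omega+4D\kappa_0^2=\frac{\kappa^2}8+\frac{\kappa^2}9\le\frac{\kappa^2}4 .
\]
The Cauchy--Schwarz inequality yields $\phi_a^\top V_a^{-1}\phi_a\ge1$, so $\det V_{a+1}\ge2\det V_a$. Thus $\det(\omega V_{D+2})\ge2^{D+1}$. By Hadamard's inequality, this determinant is at most the product of the diagonal entries, which is at most the right-hand side of~\eqref{eq:D}. This is a contradiction.

There are therefore at most $D$ switches, and $\beta(k)\le\Gamma^D\Gamma_0\max\{\rho^k\delta,\varepsilon\}$. Together with~\eqref{eq:ind}, this gives~\eqref{eq:decay}. \done

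\pf{Lemma~\ref{lem:term}}
Let $\mu$ be as in~\eqref{eq:term2}, and let $\mathcal Z$ be the closed ball of radius $\Omega\delta$ around $z(t-1)$. With $P=[I_n\ \ 0]$, we have $D\Xi(z)=[(\cA(z)-I)P^\top\ \ \cB(z)]$. The corresponding square matrix $Y$ of the model $\mu$ satisfies
\[
Y\begin{bmatrix}P\\K_\mu\end{bmatrix}=\cA_\mu+\cB_\mu K_\mu-I .
\]
By~\eqref{eq:bank}, $\norm{Y^{-1}}\le\sqrt{1+c^2}\,c/(1-\lambda)\le2h$. On $\mathcal Z$ we have $\norm{D\Xi-Y}\le\eta\le1/(4h)$. Integration along segments gives
\begin{equation}\label{eq:local}
\norm{z-z'}\le4h\norm{\Xi(z)-\Xi(z')},\qquad z,z'\in\mathcal Z .
\end{equation}
Let $k\ge t$ and suppose that $z(t-1),\dots,z(k-1)\in\mathcal Z$, as is true for $k=t$. Since $\mathcal Z$ is convex, Theorem~\ref{th:aux} applies with $T=k-t$. It gives the first claimed bound at time $k$, and in particular $\norm{\xi(k)}+\norm{\Delta u(k)}\le\Pi\delta$. By~\eqref{eq:Xi}, \eqref{eq:local} and $\Pi\ge2$,
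\[
\norm{z(k)-z(t-1)}\le\norm{\Delta z(k)}+4h\big(\norm{\xi(k)}+\norm{\xi(t)}+\varepsilon\big)\le9h\Pi\delta=\Omega\delta/2 .
\]
Thus $z(k)\in\mathcal Z$ and the induction continues. Finally, $\norm{u(k)-u(t-1)}$ and $\norm{y(k)-r}$ are at most $\Omega\delta/2$, so the constraints follow from~\eqref{eq:term1}. \done

\pf{Theorem~\ref{th:main}}
We first establish an invariant of the algorithm and then derive the three statements.

\smallskip\noindent\emph{1. The invariant.}
We claim that, in every scenario of $\cS_k$, following the plan selected at time $k$ forever satisfies the constraints and gives
\begin{equation}\label{eq:cert}
l(k+j)\le\max\{\alpha^jW(k),\ \cf\varepsilon^2\},\qquad j\ge0,
\end{equation}
with $\xi$ referred to $r(\tau(k))$. For a feasible point of~\eqref{eq:ocp} and $j<H$, this follows from~\eqref{eq:ocp1} and~\eqref{eq:ocp2}. For $j\ge H$ it follows from Lemma~\ref{lem:term}, because
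\[
\cf\rho^{2(j-H)}\delta^2\le\alpha^j\,\alpha^{-H}\cf\delta^2\le\alpha^jW .
\]
The stored plan inherits the claim from time $k-1$, since $\cS_k\subseteq\cS_{k-1}$. In particular,
\begin{equation}\label{eq:dk}
\norm{(\Delta x(k),\,y(k)-r(\tau(k-1)))}\le\delta_k\quad\text{on }\cS_k .
\end{equation}
Under Assumption~\ref{ass:unif}, \eqref{eq:dk} shows that every restart is feasible for~\eqref{eq:ocp}. The values of $\tau$ allowed by~\eqref{eq:restart} form a compact set, so a cheapest restart exists if there is any. The stored plan is always available. The algorithm is therefore well defined, and the constraints hold because the true scenario lies in every $\cS_k$.

\smallskip\noindent\emph{2. Statement (i).}
Comparison with the stored plan gives
\begin{equation}\label{eq:dec}
\Phi(k)\le\alpha W(k-1)+\gamma(1-\tau(k-1))=\Phi(k-1)-(1-\alpha)W(k-1).
\end{equation}
Hence $W(k)\to0$. The sequence $\tau(k)$ is nondecreasing and bounded, so it converges, and $\Phi(k)\to\gamma(1-\tau_\infty)$. If $\tau(k_0)=1$, then~\eqref{eq:dec} gives $W(k)\le\alpha^{k-k_0}W(k_0)$. The bounds on $y$ now follow from~\eqref{eq:cert} with $j=0$.

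From here on Assumption~\ref{ass:unif} holds. By~\eqref{eq:Xi}, \eqref{eq:dk} and Lemma~\ref{lem:unif},
\begin{equation}\label{eq:near}
\norm{z(k-1)-\bar z(r(\tau(k-1)))}\le c_\Xi(\delta_k+\varepsilon).
\end{equation}

\smallskip\noindent\emph{3. Statement (ii).}
Here $\delta_k\to0$, so~\eqref{eq:near} gives $z(k)\to\bar z(r(\tau_\infty))$. Suppose that $r(\tau_\infty)\in\Ya$. Then $\mg(u(k-1),r(\tau(k-1)))$ has a positive limit. Write $g_k=1-\tau(k-1)$. There is $a_0>0$, with $2\cf c_r^2a_0\le\gamma/4$, such that the step $a_k=\min\{a_0,g_k\}$ in $\tau$ satisfies~\eqref{eq:restart} for all large $k$. With $c_1=2\cf/\underline q\ge2$, comparison with this restart yields
\begin{equation}\label{eq:prog}
\Phi(k)\le\cf(\delta_k+c_ra_k)^2+\gamma(g_k-a_k)\le c_1W(k-1)+\gamma g_k-\tfrac34\gamma a_k .
\end{equation}
Letting $k\to\infty$ gives $\min\{a_0,1-\tau_\infty\}=0$, that is, $\tau_\infty=1$.

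Thus $a_k=g_k$ for large $k$. Multiply~\eqref{eq:prog} by $p=(1-\alpha)/(2c_1)$, multiply~\eqref{eq:dec} by $1-p$, and add. We obtain
\[
\Phi(k)\le\tfrac{1+\alpha}2\,W(k-1)+\big(1-\tfrac34p\big)\gamma g_k
\le\max\big\{\tfrac{1+\alpha}2,\,1-\tfrac34p\big\}\,\Phi(k-1).
\]
So $\delta_k$ and $g_k$ decay exponentially, and so does $\norm{z(k-1)-\bar z(\bar y)}\le c_\Xi(\delta_k+c_rg_k)$.

\smallskip\noindent\emph{4. Statement (iii).}
For large $k$ we have $\delta_k=\bar\varepsilon$. Suppose that $c_r(1-\tau_\infty)\ge\bar\varepsilon$, and consider $\tau=\tau(k-1)+\bar\varepsilon/c_r\le1$. Its radius is $\delta=2\bar\varepsilon\le\bar\delta$. By~\eqref{eq:near} and the margin hypothesis,
\[
\mg(u(k-1),r(\tau))\ge(2\Omega+2c_\Xi+1)\bar\varepsilon-2c_\Xi\bar\varepsilon-\bar\varepsilon=\Omega\delta .
\]
This is therefore a restart, and $\Phi(k)\le\Phi(k-1)+4\cf\bar\varepsilon^2-\gamma\bar\varepsilon/c_r$ for all large $k$. The added constant is negative, which contradicts $\Phi\ge0$. Hence $\norm{r(\tau_\infty)-\bar y}<\bar\varepsilon$, and (i) completes the proof. \done

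\pf{Corollary~\ref{cor:exact}}
Take the first $N$ moves of the given sequence, $H=N$, $\tau=1$ and $\delta=\norm{\xi(N)}$. As $N\to\infty$, we have $\delta\to0$ and $z(N-1)$ tends to the steady state. For large $N$, condition~\eqref{eq:term1} follows from the positive margin and~\eqref{eq:term2} from the continuity of $Df$. Choose $W$ to satisfy~\eqref{eq:ocp2}, and apply Theorem~\ref{th:main}(i) with $k_0=0$. \done

\pf{Corollary~\ref{cor:search}}
Start from the plan given by~\eqref{eq:start}, and use only stored plans and restarts.

\smallskip\noindent\emph{1. The traversed part of a path lies in $\Ya$.}
Suppose that $\tau$ satisfies~\eqref{eq:restart}. Since $\Omega\ge1$, so does each $\tau'\in(\tau(k-1),\tau]$, with a radius $\delta'>0$. By Lemmas~\ref{lem:unif} and~\ref{lem:term}, that restart would drive the plant to $\bar z(r(\tau'))$, with $\norm{\bar u(r(\tau'))-u(k-1)}\le\Omega\delta'/2$. This steady state has margin at least $\Omega\delta'/2$, so $r(\tau')\in\Ya$.

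\smallskip\noindent\emph{2. The rule.}
Enumerate the pairs $(\pi,j)$, where $j$ is a positive integer and $\pi$ is a polygonal path in $\mathbb Y$ from $y_0$ to $\bar y$ with rational intermediate vertices. Try them in order. Each attempt uses the path that first retraces the traversed references back to $y_0$ and then follows $\pi$. Once the reference is on $\pi$, abandon the attempt at the first time $k$ with
\[
c_\Xi\delta_k\le1/j\qquad\text{and}\qquad\mg(u(k-1),r(\tau(k-1)))<1/j .
\]
Path changes preserve the stored plan and~\eqref{eq:cert}, so the constraints always hold.

\smallskip\noindent\emph{3. Termination.}
The component of $y_0$ is open and connected. Hence some pair has $\mg(\bar u(y),y)\ge2/j$ along $\pi$. By~\eqref{eq:near}, an attempt with this pair is never abandoned, so there is a last attempt. By Step~1 and Theorem~\ref{th:main}(ii), its reference passes beyond the retraced part. Since $\delta_k\to0$ and the attempt is not abandoned, its limit has positive margin. Theorem~\ref{th:main}(ii) now gives exponential convergence to $\bar y$. \done

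\pf{Proposition~\ref{prop:ex}}
For $|\varphi|\le\pi/2$ and $t=-\tan(\varphi/2)$,
\[
\begin{bmatrix}1&t\\0&1\end{bmatrix}
\begin{bmatrix}1&0\\\sin\varphi&1\end{bmatrix}
\begin{bmatrix}1&t\\0&1\end{bmatrix}
=\begin{bmatrix}\cos\varphi&-\sin\varphi\\\sin\varphi&\cos\varphi\end{bmatrix}.
\]
These shears correspond to slopes in $[1/6,5/6]$, and two such blocks produce any rotation $G$. Choose $b_1,\dots,b_6$ successively to realise the slopes at $u=0$, and then choose $w$ so that $x=0$ remains a steady state. In this way every rotation occurs as the input Jacobian at the given equilibrium.

Let $(A_{\mathrm c},B_{\mathrm c},C_{\mathrm c},D_{\mathrm c})$ be the linearised controller, with transfer matrix $K(\ell)$. Let $\ell_0\ge1$ be the largest real eigenvalue of $A_{\mathrm c}$. For $\ell>\ell_0$, the closed-loop characteristic polynomial with input Jacobian $G$ equals
\[
\det(\ell I-A_{\mathrm c})\,\det(\ell I-GK(\ell)).
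\]
If $\norm{K(\ell)}<\ell$ for all $\ell>\ell_0$, this tends to zero as $\ell\downarrow\ell_0$ for every matrix $G$. That contradicts nominal Schur stability. Since $K$ is continuous on $(\ell_0,\infty)$ and bounded at infinity, there is therefore $\ell>\ell_0$ with $\norm{K(\ell)}=\ell$. Take a unit vector $v$ with $\norm{K(\ell)v}=\ell$ and a rotation $G$ with $GK(\ell)v=\ell v$. The closed-loop Jacobian then has the eigenvalue $\ell>1$, so the equilibrium is unstable. \done

\end{document}
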